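# The overfit of greedy classification trees on noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much noise is fitted by the greedy algorithm that grows a classification tree by minimizing the empirical error. With $l$ random labels and $d$ independent fair binary features, exhaustive search over trees with $k$ splits overfits by an amount of order $\sqrt{k}\,\sqrt{\ln d/(2l)}$. For greedy search, when $d$ is at least a small power of $l$, the factor $\sqrt k$ is replaced by $\frac{1+\sqrt2}{2}\log_2 k$, and this is asymptotically exact. The search stops by itself after about $\sqrt l$ splits. When the label depends on a fixed number of additional features, the unpruned greedy tree overfits by at most $\sqrt{\ln d/l}$ times a power of $\ln l$.

*Key words and phrases.* Overfit, greedy search, classification trees, transfer operators.

## 1 Introduction

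### 1.1 The setup

The training set consists of $l$ independent copies $(X_t,Y_t)$ of a pair $(X,Y)\in\{-1,1\}^{r+d}\times\{-1,1\}$. The first $r$ features are called *relevant*, and their joint distribution with $Y$ is arbitrary. The other $d$ are *noise features*: independent fair signs, independent of $Y$ and of the relevant features. *Pure noise* means that $r=0$ and $Y$ is a fair sign.

The *overfit* $\mathrm{ov}(c)$ of a classifier $c$ is its expected error rate minus its empirical error rate. Write $L=\ln d$. Throughout, $l\to\infty$ with

$$d\ge l^{\alpha}\ \text{ for a fixed }\alpha>0,\qquad L=o(l).$$

Except in Proposition 2, $r$ is fixed. Constants may depend on $\alpha$ and $r$, and inequalities are asserted for large $l$.

### 1.2 The greedy algorithm

For a set $S$ of training indices and a feature $i$, let

$$\Delta_i(S)=\sum_{t\in S}Y_tX_t(i),\qquad W_i(S)=\sum_{t\in S}X_t(i).$$

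A node $v$ of a tree holds a set $S_v$ of training indices, with size $n_v$ and label sum $s_v$. A leaf labeled by majority makes $(n_v-|s_v|)/2$ training errors. Splitting it on feature $i$ gives two leaves with label sums $(s_v\pm\Delta_i(S_v))/2$. Their absolute values add up to $\max(|s_v|,|\Delta_i(S_v)|)$.

Put $a_v=\max_i|\Delta_i(S_v)|$, and call $a_v-|s_v|$ the *gain* of $v$. The algorithm is that of Gat ([1], sec. 8), stopped at its first local minimum:

- **Initialization**: Start from a single leaf.
- **Stopping condition**: If no leaf has positive gain, stop.
- **Split**: Take a leaf $v$ of largest gain and split it on the lowest-numbered feature attaining $a_v$.
- **Loop**: Return to the **Stopping condition** step.

Let $k^*$ be the total number of splits, and let $c_k$ be the classifier after $\min(k,k^*)$ splits. Under pure noise every classifier has expected error rate $1/2$, so

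$$2l\cdot\mathrm{ov}(c_k)=|s_{\rm root}|+\text{the total gain of the splits made}.\tag{1}$$

### 1.3 Results and earlier work

The bounds of [1], like those of [2] and [3], credit a search for the alternatives that it is unlikely to choose. Under pure noise all alternatives have the same expected error, and none is discarded. The bounds are then of order at least $\sqrt{kL/l}$, as for exhaustive search. Does greediness reduce the overfit even in this case?

Theorem 1 shows that it does. For $k\to\infty$ with $k\le\sqrt{l/L}$,

$$\mathbf E\,\mathrm{ov}(c_k)\sim\frac{1+\sqrt2}{2}\,\log_2k\,\sqrt{\frac{L}{2l}},$$

and later splits do not change the leading term. Theorem 2 gives a bound in the presence of relevant features. Section 7 shows that the order $\sqrt{kL/l}$ is attained by exhaustive search on pure noise, and by greedy search on some other distributions. So the logarithmic law cannot come from a bound that holds for all trees of a given size, or for all distributions.

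That the empirical error criterion can stall is classical ([4], [5]), and [6] relates this to tolerance of label noise. Trees grown to zero training error on noisy data can have linear size [7]. Harm from more extensive search was observed experimentally in [8]. Bounds through the VC dimension are given in [9], and bounds through the observed leaf sizes in [10] and [11]. The last step in the proof of Theorem 2 is a bound of the latter kind, and the new part is the estimate of the leaf sizes that the algorithm produces. I know of no earlier a priori bound for this algorithm that is logarithmic in $k$.

The proofs borrow the bounded variation method of Lasota and Yorke [12]. They also use Tusnády's lemma [13]: a sum $\xi_n$ of $n$ independent fair signs can be coupled with a standard normal $Z$ so that

$$|\xi_n-\sqrt n\,Z|\le 2+Z^2/4.\tag{2}$$

## 2 A branching recursion

This section studies an idealized version of the algorithm. Suppose that every split halved its node, and that $a_v=\sqrt{2n_vL}$. A node at position $x=s_v/\sqrt{2n_vL}$ would then be split when $|x|<1$, and its children would be at $(x\pm1)/\sqrt2$. Perturbations of this recursion are needed as well.

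**Definition 1** *For $A,B\in[0.9,1.1]$, let*

$$T_{A,B}H(x)=\frac{\mathbf 1\{|x|<B\}}{\sqrt2}\left[H\Big(\frac{x+A}{\sqrt2}\Big)+H\Big(\frac{x-A}{\sqrt2}\Big)\right].$$

Given signs $\sigma_0,\dots,\sigma_{J-1}$, set $x_0=x$ and $x_{j+1}=(x_j+\sigma_jA_j)/\sqrt2$. Say that $\sigma$ *survives* if $|x_j|<B_j$ for all $j<J$. Then

$$T_{A_0,B_0}\cdots T_{A_{J-1},B_{J-1}}H(x)=2^{-J/2}\sum_{\sigma\text{ survives}}H(x_J).\tag{3}$$

Write $V(H)$ for the total variation of $H$ on the real line. Let $\mathcal H$ be the set of nonnegative functions of finite variation that vanish outside $[-1.1,1.1]$. For $H\in\mathcal H$ one has $\sup H\le V(H)/2$, $T_{A,B}H\in\mathcal H$, and $V(T_{A,B}H)\le\sqrt2\,V(H)$. A change of variables gives

$$\int T_{A,B}H=\int H+\int_{(A-B)/\sqrt2}^{(B-A)/\sqrt2}H,\tag{4}$$

where the last integral is oriented.

In particular $T_{A,A}$ preserves integrals, whatever the value of $A$. This is the source of the logarithm. Level $j$ has about $2^{j/2}$ nodes, with gains of order $2^{-j/2}$ relative to the root, so all levels contribute comparably.

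**Lemma 1** *There are absolute constants $\delta_0\in(0,0.1]$ and $C$ such that, if all $A_j,B_j$ are within $\delta_0$ of $1$ and $H\in\mathcal H$, then*

$$V\big(T_{A_0,B_0}\cdots T_{A_{J-1},B_{J-1}}H\big)\le C\exp\Big(C\sum_j|B_j-A_j|\Big)V(H).$$

**Proof:** First take $J=8$. Let $I_\sigma$ be the interval of values of $x_8$ reached from starting points for which $\sigma$ survives. Let $I_\sigma^\rho$ be its open $\rho$-neighborhood. I claim that for small $\rho$ and $\delta_0$, no point lies in three of the $I^\rho_\sigma$.

Otherwise, let $\rho,\delta_0\to0$ and pass to a subsequence. This gives three distinct sign sequences with a common $x_8$, each satisfying $x_j=\sqrt2x_{j+1}-\sigma_j$ and $|x_j|\le1$ for $j<8$. These conditions force $\sigma_j=\operatorname{sign}x_{j+1}$ unless $x_{j+1}=0$. If $x_{j+1}=0$, then $|x_j|=1$ and $|x_i|=\sqrt2-1$ for all $i<j$. So there is at most one free choice, and at most two sequences. This proves the claim.

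For a nonempty interval $I$, comparison with the mean of $H$ on $I^\rho$ gives $\sup_IH\le V_{I^\rho}(H)+\frac1{2\rho}\int H$, where $V_{I^\rho}$ is the variation on $I^\rho$. Hence

$$V(\mathbf 1_IH)\le3V_{I^\rho}(H)+\rho^{-1}\int H .$$

By the claim, the $I_\sigma^\rho$ can be divided into two families of disjoint intervals. By (3), the eightfold product therefore has variation at most

$$\tfrac{6}{16}V(H)+16\rho^{-1}\int H.$$

For general $J$, put $H_J=H$, $H_j=T_{A_j,B_j}H_{j+1}$, and $M_j=V(H)+\max_{i\ge j}\int H_i$. Iterating the last bound gives $V(H_j)\le CM_j$. Then (4) gives $M_j\le(1+C|B_j-A_j|)M_{j+1}$. Since $M_J\le3V(H)$, the lemma follows. □

Now let $A$ be random with distribution $\mu$, and put $R_eH=\mathbf E\,T_{A,A+e}H$. A product of such operators is an average of products as in (3), so Lemma 1 applies to it. Let

$$\varphi(x)=(1-|x|)_+,\qquad\beta=\sqrt2-1,\qquad\Gamma_J^{e}=R_{e_0}\cdots R_{e_{J-1}}\varphi .$$

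Note that $1/(2\beta)=(1+\sqrt2)/2$.

**Lemma 2** *For every $\epsilon>0$ there are $\tau>0$ and $J_0$ with the following property. If $J\ge J_0$, $|x|\le\tau$, $\sum_{j\le J}|e_j|\le\tau$, and $\mu$ is supported in $[1-\tau,1+\tau]$, then*

$$\Big|\Gamma^e_J(x)+\Gamma^e_{J+1}(x)-\frac1{2\beta}\Big|\le\epsilon .$$

**Proof:** Consider first the recursion with $A_j=B_j=1$, started at $0$. Its two branches map $(-\beta,\beta)$ onto $(\beta,1)$ and $(-1,-\beta)$. They map $(\beta,1)$ onto $(1,\sqrt2)$ and $(-\beta,0)$, and act symmetrically on $(-1,-\beta)$. So no position reached is $\pm1$. By induction, the positions at level $2p$ that lie in $[-1,1]$ are the midpoints of the $2^p$ equal subintervals of $(-\beta,\beta)$, each occurring once.

Fix $p$ and let $J\ge2p$. The function $H=R_{e_{2p}}\cdots R_{e_{J-1}}\varphi$ vanishes outside $[-1-2\tau,1+2\tau]$, and $V(H)\le C$ by Lemma 1.

Take $\tau$ small, depending on $p$. The perturbed recursion then has the same surviving sequences of length $2p$ as the unperturbed one. Each midpoint stays within its subinterval, and the other positions stay outside the support of $H$. Thus (3) is a Riemann sum, and

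$$\Gamma_J^e(x)=\frac1{2\beta}\int_{-\beta}^\beta H+O(2^{-p}).$$

By (4), $R_0$ does not increase the $L^1$ norm of a function supported in $[-1.1,1.1]$. Also $\|(R_e-R_0)G\|_1\le3|e|\sup|G|$. Telescoping, with Lemma 1, gives $\|H-F\|_1=O(\tau)$ for $F=R_0^{J-2p}\varphi$. The same argument applies to $J+1$, so

$$\Gamma^e_J(x)+\Gamma^e_{J+1}(x)=\frac1{2\beta}\int_{-\beta}^\beta(F+R_0F)+O(2^{-p}+\tau).$$

Since $F$ is bounded by an absolute constant, a change of variables gives

$$\int_{-\beta}^\beta R_0F=\int_{\beta<|y|<1}F(y)\,dy+O(\tau).$$

Finally, $\int F=\int\varphi=1$, and $F$ vanishes outside $[-1-\tau,1+\tau]$. Hence $\int_{-\beta}^\beta(F+R_0F)=1+O(\tau)$. Choose $p$ large and then $\tau$ small. □

## 3 Reuse of the features

The features examined at a node have already been examined at its ancestors. This section shows that the resulting dependence is weak.

The final tree does not depend on the order of the splits, and has fewer than $2l$ nodes. Name its nodes by sign sequences, so that the child $v\pm$ has label sum $(s_v\pm a_v)/2$. A feature is *unused* at $v$ if no proper ancestor of $v$ is split on it. Let $b_v$ be the maximum of $|\Delta_i(S_v)|$ over the unused noise features.

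Call $v$ *large* if $n_v\ge m_0=KL$, and *small* otherwise. Here $K$ is a sufficiently large constant. The constants $C_1,C_2$ below do not depend on $K$. Put $D=r+\lceil2\log_2l\rceil$, so that $D=O(L)$.

### 3.1 Regular nodes

**Lemma 3** *There is an event $\Omega$, of probability at least $1-2l^{-2}$, on which:*

*(a) $|\Delta_i(S_v)|$ and $|W_i(S_v)|$ are at most $C_1\sqrt{n_vL}$, for every node $v$ and every unused noise feature $i$;*

*(b) $b_v\ge0.99\sqrt{2n_vL}$ for every large node $v$.*

**Proof:** If $i$ is unused at $v$, then $S_v$ also occurs in the tree grown without feature $i$. That tree is independent of the values of feature $i$. By Hoeffding's inequality, (a) fails with probability at most $8l\,d^{1-C_1^2/2}$, which is at most $l^{-2}$ for a suitable $C_1$.

Under (a), a split of a large node on a noise feature sends at most a fraction $0.51$ of its points to either child. So large nodes have depth at most $D$.

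There are $e^{O(L^2)}$ subcubes defined by at most $D$ features. Fix one, and condition on its containing $n\ge m_0$ training points. By (2), each of the other noise features independently has $|\Delta_i|\ge0.99\sqrt{2nL}$ with probability at least

$$\mathbf P\big(0.995\sqrt{2L}\le|Z|\le\sqrt{2L}\big)\ge d^{-0.995}.$$

The probability that none does is at most $\exp(-d^{0.005}/2)$. A union bound proves (b). □

**Definition 2** *A node is* regular *if it is large and every proper ancestor $u$ satisfies two conditions: $a_u\ge0.99\sqrt{2n_uL}$; and $|W_i(S_u)|\le C_1\sqrt{n_uL}$ if $u$ is split on a noise feature $i$. A regular node is* fresh *if it is the root or its parent is split on a noise feature.*

Regular nodes have depth at most $D$, and their ancestors are regular. On $\Omega$, every large node is regular.

### 3.2 The best noise feature at a fresh node

Attach an independent uniform variable $U_v$ to every sign sequence $v$. Let $\mathcal G_v$ record the labels and the relevant features. Let it also record, for each proper ancestor $u$ of $v$, the variable $U_u$, the feature used at $u$, and all $l$ values of that feature. Whether $v$ is regular or fresh is determined by $\mathcal G_v$.

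Let $G$ be the largest absolute value of $d$ independent standard normals, and let $\delta=L^{-1/2}$. The usual normal tail estimates give

$$\mathbf P\big(|G/\sqrt{2L}-1|>\delta\big)=O(e^{-\sqrt L}).$$

From now on, $\mu$ is the distribution of $G/\sqrt{2L}$ conditioned to lie in $[1-\delta,1+\delta]$.

**Lemma 4** *For every fresh node $v$ there is a variable $A_v$, determined by $\mathcal G_v$, $b_v$ and $U_v$, whose conditional distribution given $\mathcal G_v$ is $\mu$, and for which*

$$\mathbf P\big(|b_v-\sqrt{2n_vL}\,A_v|>L\ \big|\ \mathcal G_v\big)\le L^{-2}.$$

When the event in this display occurs, $v$ is said to *fail*.

**Proof:** Given $\mathcal G_v$, the value vectors of the unused noise features are independent. That of feature $i$ is uniform, conditioned on the event $E_i$ that $i$ loses to the chosen feature at each proper ancestor.

Put $t_0=0.999\sqrt{2n_vL}$ and $t_1=1.2\sqrt{2n_vL}$. Since $v$ is fresh, $n_v\le0.51n_u$ for every proper ancestor $u$. Therefore $t_1+0.1\sqrt{2n_uL}<a_u$.

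Apply Hoeffding's inequality to the sums over the sets $S_u\setminus S_v$. It shows that, given any values on $S_v$ with $|\Delta_i(S_v)|\le t_1$, a uniform vector satisfies $E_i$ with probability at least $1-2Dd^{-0.01}$. The same lower bound holds unconditionally, by applying the inequality to the sets $S_u$.

By Bayes' formula, conditioning on $E_i$ multiplies the probability of each value of $|\Delta_i(S_v)|$ in $(t_0,t_1]$ by $1+O(Dd^{-0.01})$. It at most doubles the probability of larger values. So it changes the distribution of $\max(|\Delta_i(S_v)|,t_0)$ by

$$O\big(Dd^{-0.01}d^{-0.998}+d^{-1.44}\big)$$

in total variation.

Let $b'$ be the maximum of $d$ independent copies of $|\xi_{n_v}|$. Omitting at most $D$ copies changes $\max(b',t_0)$ with probability $O(Dd^{-0.998})$. Summing over features gives a coupling in which $\max(b_v,t_0)=\max(b',t_0)$, except with probability $O(Dd^{-0.008})$.

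By (2), $b'$ can be coupled with $G$ so that $|b'-\sqrt{n_v}\,G|\le2+G^2/4$. When $|G/\sqrt{2L}-1|\le\delta$, this error is at most $L$, and $b'>t_0$ because $K$ is large. In that case take $A_v=G/\sqrt{2L}$. Otherwise draw $A_v$ independently from $\mu$. The exceptional probabilities total $o(L^{-2})$, and $U_v$ supplies the randomness needed to realize the coupling. □

## 4 Comparison of the tree with the recursion

Fix a fresh node $v$ of size $n$, and put $u_j=\sqrt{2Ln2^{-j}}$.

**Definition 3** *The node $v$ is* clean*, with level $0$ and position $x_v=s_v/u_0$. Suppose that $w$ is clean of level $j$, does not fail, and is split on a noise feature. Then each regular child $w\pm$ is clean, with level $j+1$ and position $(x_w\pm A_w)/\sqrt2$.*

Clean nodes are fresh. Along a path of clean nodes, Definition 2 gives $|\sqrt{n_{w\pm}}-\sqrt{n_w/2}|\le C_1\sqrt{L/2}$. Summing a geometric series, a clean node $w$ of level $j$ satisfies

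$$\big|\sqrt{n_w}-\sqrt{n2^{-j}}\big|\le3C_1\sqrt L,\qquad\text{and hence}\qquad n_w\le4n2^{-j}.\tag{5}$$

If $w$ does not fail, it follows that $|b_w-u_jA_w|\le(1+5C_1)L$. For a clean child,

$$s_{w\pm}-u_{j+1}x_{w\pm}=\tfrac12\big[(s_w-u_jx_w)\pm(b_w-u_jA_w)\big].$$

By induction, $|s_w-u_jx_w|\le(1+5C_1)L$ as well. With $C_2=2+10C_1$, every clean node that does not fail therefore satisfies

$$\big|(b_w-|s_w|)-u_j(A_w-|x_w|)\big|\le u_je_j,\qquad e_j=C_2\sqrt{\frac{L2^j}{2n}}.\tag{6}$$

By (5), only levels with $n2^{-j}\ge m_0/4$ contain clean nodes. Choose $K$ so that the $e_j$ of these levels sum to at most $\delta_0/2$.

**Lemma 5** *For these levels $j$, and for $H\in\mathcal H$,*

$$\mathbf E\Big[\sum_{w\text{ clean of level }j}H(x_w)\ \Big|\ \mathcal G_v\Big]\le2^{j/2}R_{e_0}\cdots R_{e_{j-1}}H(x_v).$$

*The conditional expected number of clean nodes of level $j$ is at most $C2^{j/2}$.*

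**Proof:** If a clean node $w$ of level $i$ has a clean child, then $b_w>|s_w|$, so $|x_w|<A_w+e_i$ by (6). Given $\mathcal G_w$, the variable $A_w$ has distribution $\mu$. The expected sum of $H$ over the clean children of $w$ is thus at most $\sqrt2R_{e_i}H(x_w)$. Iteration gives the first assertion.

For the second, let $\chi$ be the indicator of $[-1.1,1.1]$. The parent of a clean node of level $j\ge1$ has its position in this interval. Apply the first assertion to $\chi$ at level $j-1$, and use Lemma 1. □

For a regular node $v$, let $\mathcal N_v$ consist of $v$ and the regular nodes reached from it by splits on noise features alone. Let $N_v(m)$ be the number of members of $\mathcal N_v$ of size at least $m$.

**Lemma 6** *For every regular $v$ and every $m\ge m_0$,*

$$\mathbf E[N_v(m)\mid\mathcal G_v]\le C\sqrt{n_v/m},\qquad\mathbf E\Big[\sum_{w\in\mathcal N_v}\sqrt{n_w}\ \Big|\ \mathcal G_v\Big]\le C\sqrt{n_v}\,\ln l .$$

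**Proof:** For fresh $v$, the first bound is proved with a constant $C_3$ by induction on $n=n_v$. By (5) and Lemma 5, the expected number of clean nodes of size at least $m$ is at most $C'\sqrt{n/m}$.

Any other node counted belongs to $\mathcal N_{w'}$, where $w'$ is a fresh child of a clean node $w$ that failed. That failure is determined by $\mathcal G_{w'}$, and $n_{w'}<n$. There are $O(L)$ levels. By Lemmas 4 and 5 and the induction hypothesis, these nodes contribute at most

$$\sum_jC2^{j/2}\cdot L^{-2}\cdot2C_3\sqrt{4n2^{-j}/m}=O(1/L)\,C_3\sqrt{n/m}.$$

The induction closes with $C_3=2C'$.

If $v$ is regular but not fresh, apply this bound to its children in $\mathcal N_v$, which are fresh. The second bound follows from the first by summing over $m=m_0,2m_0,4m_0,\dots$ □

## 5 Application to pure noise

**Theorem 1** *Assume pure noise.*

*(a) Let $k=k(l)\to\infty$, and put $\kappa=\min(k,\sqrt{l/L})$. Then*

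$$\mathbf E\,\mathrm{ov}(c_k)=(1+o(1))\,\frac{1+\sqrt2}{2}\,\log_2\kappa\,\sqrt{\frac L{2l}} .$$

*(b) There are positive constants $c,C$ such that $c\sqrt{l/L}\le\mathbf E\,k^*\le C\sqrt{lL}$.*

Taking $k=l$ in (a) gives the overfit of the final tree.

**Proof:** Apply Section 4 at the root, so that $u_0=\sqrt{2lL}$. Write $x_0$ for the position of the root and $N(m)$ for $N_{\rm root}(m)$. Since $\mathbf E|s_{\rm root}|\le\sqrt l$, one has $\mathbf E|x_0|\to0$. By (1), part (a) says that the expected total gain is

$$\Big(\frac1{2\beta}+o(1)\Big)u_0\log_2\kappa .$$

The total gain and $k^*$ are at most $l$, so the complement of $\Omega$ contributes $o(1)$ to their expectations. Fix $\eta\in(0,1)$.

*Upper bound.* Let $m=\max(m_0,l/k^2)$, so that $l/m\le\kappa^2$. On $\Omega$, divide the splits into three groups.

The first group consists of splits of nodes of size less than $m$. If $m=l/k^2$, their total gain is at most $kC_1\sqrt{mL}=O(u_0)$. If $m=m_0$, they lie in at most $2N(m_0)$ subtrees, each holding fewer than $m_0$ points. The total gain within a subtree is at most its number of points. By Lemma 6, the expected total is again $O(u_0)$.

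The second group consists of splits of failed clean nodes and of their large descendants. By Lemmas 3 to 6, its expected total gain is at most

$$\sum_jC2^{j/2}\cdot L^{-2}\cdot\sqrt{Ll2^{-j}}\,\ln l=O(u_0).$$

The remaining splits are at clean nodes that do not fail. By (5), their levels are at most $2\log_2\kappa+2$. By (6), the gain of such a split at level $j$ is at most

$$u_j\big[\varphi(x_w)+(\delta+e_j)\chi(x_w)\big].$$

By Lemma 5, level $j$ contributes at most $u_0[\mathbf E\,\Gamma_j^e(x_0)+C(\delta+e_j)]$ in expectation.

The functions $\Gamma_j^e$ are uniformly bounded, by Lemma 1. For $j\le(2-\eta)\log_2\kappa$ one has $\sum_{i\le j}e_i=O(\kappa^{-\eta/2})$, so Lemma 2 applies to consecutive pairs of these levels from $J_0$ on. The expected total gain is therefore at most

$$\Big(\frac1{2\beta}+C\eta+o(1)\Big)u_0\log_2\kappa .$$

*A lower estimate for each level.* Suppose that $l2^{-J}\ge4m_0$, that $e_j'\ge e_j$, and that $\sum_{j\le J}e_j'\le\delta_0/2$. Call a clean node $w$ of level $j\le J$ *active* if it does not fail and $|x_w|<A_w-e_j'$. Call it *accessible* if all its proper ancestors are active.

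By (6), an active node is split. If $j<J$, then on $\Omega$ both its children are large, by the computation giving (5), and hence clean.

Repeat the proof of Lemma 5 with the inequality reversed. At level $i$, failures and the complement of $\Omega$ affect an expected $O(2^{i/2}L^{-2}+l^{-1})$ nodes. All the functions involved are bounded, by Lemma 1. Thus, uniformly in $j\le J$,

$$2^{-j/2}\,\mathbf E\sum_{w\text{ accessible of level }j}\varphi(x_w)\ \ge\ \mathbf E\,\Gamma_j^{-e'}(x_0)-O\big(j(L^{-2}+l^{-1})\big).\tag{7}$$

The error term is $o(1)$.

*Lower bound.* Take

$$J=\lfloor(2-\eta)\log_2\kappa\rfloor,\qquad\gamma=u_0\kappa^{-1+\eta/4},\qquad e_j'=e_j+\gamma/u_j .$$

Then $\sum_{j\le J}e'_j=O(\kappa^{-\eta/4})$. Let $\mathcal A$ be the set of accessible active nodes, and let $\Sigma$ be their total gain. The set $\mathcal A$ is closed under taking ancestors. By (6), each of its members has gain above $\gamma$.

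An accessible node of level $j$ that does not fail contributes at least $u_j(\varphi(x_w)-\delta-e'_j)$ to $\Sigma$. By (7) and Lemmas 2, 4 and 5,

$$\mathbf E\,\Sigma\ge\Big(1-\frac\eta2\Big)\Big(\frac1{2\beta}-o(1)\Big)u_0\log_2\kappa .\tag{8}$$

It remains to account for the order of the splits. As long as some member of $\mathcal A$ is unsplit, some current leaf has gain above $\gamma$. So the first $k$ steps split all of $\mathcal A$, unless the final tree has more than $k$ nodes with gain above $\gamma$.

On $\Omega$, such nodes have size at least $\gamma^2/(C_1^2L)\ge m_0$. By Lemma 6, the expected number of regular nodes of that size or more is $O(\kappa^{1-\eta/4})$. By Markov's inequality, the exception has probability $O(\kappa^{-\eta/4})$.

To discard it, a deterministic bound on $\Sigma$ is needed. Every $A_w$ is within $\delta$ of $1$. Hence $x_w$ is within $3\delta$ of the position obtained from the same signs with all $A_j=1$. By (3) and Lemma 1, the number of members of $\mathcal A$ of level $j$ is at most

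$$2^{j/2}\,T_{1,1+4\delta}^{\,j}\,\chi(x_0)\le C2^{j/2}e^{C\delta j}.$$

Each has gain at most $2u_j$, so $\Sigma\le u_0\kappa^{o(1)}$. The exception therefore contributes $o(u_0)$ to (8). Letting $\eta\to0$ proves (a).

*The number of splits.* On $\Omega$, $k^*\le(1+2m_0)N(m_0)$, and Lemma 6 gives the upper bound in (b).

For the lower bound, use (7) with $e'=e$ and $J=\lfloor\log_2(l/(K'L))\rfloor$. Choose the constant $K'\ge4K$ so large that Lemma 2 applies with $\epsilon=0.1$. Since $\varphi\le1$, levels $J-1$ and $J$ together contain at least $2^{(J-1)/2}$ nodes in expectation. The final tree has $2k^*+1$ nodes, and (b) follows. □

## 6 Application to labels with a few relevant features

**Theorem 2** *For fixed $r$, uniformly over the joint distribution of the label and the relevant features,*

$$\mathbf E\max_k|\mathrm{ov}(c_k)|\le C(\ln l)^{r+2}\sqrt{L/l},\qquad\mathbf E\,k^*\le C(\ln l)^{r+1}\sqrt{lL}.$$

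**Proof:** Let $\Phi_h$ be the sum of $\sqrt{n_w}$ over the regular nodes $w$ with exactly $h$ splits on relevant features above them. For $h\ge1$, each such node lies in $\mathcal N_v$, where $v$ is a regular child of a node that is counted in $\Phi_{h-1}$ and is split on a relevant feature. Lemma 6 gives

$$\mathbf E\,\Phi_0\le C\sqrt l\,\ln l,\qquad\mathbf E\,\Phi_h\le C\ln l\cdot\mathbf E\,\Phi_{h-1}.$$

No feature is used twice on a path, so $\Phi=\sum_{h\le r}\Phi_h$ includes every regular node, and $\mathbf E\,\Phi\le C(\ln l)^{r+1}\sqrt l$.

On $\Omega$ there are at most $\Phi/\sqrt{m_0}$ large nodes. Hence $k^*\le(1+2m_0)\Phi/\sqrt{m_0}$, which gives the second bound.

Put $\Lambda=L\ln l$. There are $e^{O(\Lambda)}$ subcubes $Q$ defined by at most $D+1$ features. Let $n_Q$ be the number of training points in $Q$. By Bernstein's inequality, with probability at least $1-l^{-2}$, the number of points of either label in each such $Q$ is within $C(\sqrt{n_Q\Lambda}+\Lambda)$ of its expectation.

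Assume this event and $\Omega$. Partition the feature space according to the large leaves and the topmost small nodes of the tree of $c_k$. A large leaf contributes at most $C(\sqrt{n_Q\Lambda}+\Lambda)$ to $l\,|\mathrm{ov}(c_k)|$. A small node contributes at most $n_Q+l\,\mathbf P(X\in Q)\le C\Lambda$, however it is subdivided.

Each part is the root or a child of a large node $w$. Since $n_w\ge L$, either contribution is at most $C\ln l\,\sqrt{n_wL}$. Therefore $l\,|\mathrm{ov}(c_k)|\le C\ln l\,\sqrt L\,\Phi$ for all $k$ at once, and the first bound follows. □

## 7 Cases in which the square root is attained

This section shows that the logarithmic law depends on both the search and the distribution.

**Proposition 1** *Assume pure noise, $k\ge1$ and $kL=o(l)$. A tree that minimizes the empirical error among trees with at most $k$ splits has expected overfit between $(\frac12-o(1))\sqrt{kL/(2l)}$ and $(1+o(1))\sqrt{kL/(2l)}$.*

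**Proof:** There are at most $(Cd)^k$ such classifiers, and Hoeffding's maximal inequality gives the upper bound.

For the lower bound, take the largest $h$ with $2^{h+1}-1\le k$, so that $2^h\ge k/4$. Split on the first $h$ features, and then split each of the $2^h$ leaves on its best remaining feature. By (2), each of these last splits has

$$\mathbf E|\Delta|\ge(1-o(1))\sqrt{2Ll2^{-h}}.$$

Sum over the leaves and divide by $2l$. □

**Proposition 2** *Let $k$ be even, with $\ln k=o(L)$ and $kL=o(l)$. There is a distribution with $r=k/2$ relevant features for which, with probability tending to $1$, the greedy algorithm has $\mathrm{ov}(c_k)=(\frac12+o(1))\sqrt{kL/(2l)}$.*

**Proof:** Put $n=l/k$ and $u=\sqrt{2nL}$. With probability $1/2$, let all relevant features be $-1$ and let $Y=1$. Otherwise let exactly one relevant feature, chosen uniformly, be $+1$, and let $Y$ have mean $-0.4u/n$. The points of the second kind form $r$ groups.

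Use Chernoff bounds, (2), and the removal of one feature as in Lemma 3. Since $\ln k=o(L)$ and $L=o(n)$, the following hold for all groups at once, with probability tending to $1$:

- The group has label sum $-(0.4+o(1))u$.
- Its best noise feature has $|\Delta|=(1+o(1))u$, and divides it into two parts of size $(\frac12+o(1))n$.
- In either part, every other noise feature has $|\Delta|\le(2^{-1/2}+o(1))u$.

The leaf containing the points of the first kind has label sum at least $l/3$, while its noise features have $|\Delta|=O(ku)=o(l)$. Its only improving splits therefore detach a group, and these have gain $(0.8+o(1))u$. A detached group has gain $(0.6+o(1))u$, and its children have gain below $0.5u$.

So the first $k$ steps detach every group and split it once on a noise feature. The expected error rate is then $1/4$. The empirical error rate is $\frac14+O_P(l^{-1/2})-(1+o(1))\,ru/(2l)$, and $ru/(2l)=\frac12\sqrt{kL/(2l)}$. □

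## 8 Conclusions

Greedy search can overfit far less than exhaustive search even when all its alternatives are equally good. In the tree algorithm, choosing the best split often leaves one child with a majority that no noise feature can overturn. With fair binary features this happens just often enough for every level to contribute comparably, and the overfit grows as $\log k$.

The proof relies on the noise features being independent and fair. For biased features the two branches of the recursion overlap, and the integral is no longer preserved. That case, and the factor $\ln d$ between the two bounds of Theorem 1(b), are left open.

## References

[1] Gat, Y. (2000). Generalization bounds for incremental search classification algorithms. *Technical report No. 575.* Department of Statistics, UC Berkeley.

[2] Freund, Y. (1998). Self bounding learning algorithms. *COLT '98*, 247–258.

[3] Langford, J. and Blum, A. (1999). Microchoice bounds and self bounding learning algorithms. *COLT '99.*

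[4] Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont, CA.

[5] Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *J. Comput. System Sci.* 58, 109–128.

[6] Wilton, J. and Ye, N. (2024). Robust loss functions for training decision trees with noisy labels. *AAAI 2024.*

[7] Elomaa, T. and Kääriäinen, M. (2001). An analysis of reduced error pruning. *J. Artificial Intelligence Res.* 15, 163–187.

[8] Quinlan, J. R. and Cameron-Jones, R. M. (1995). Oversearching and layered search in empirical learning. *IJCAI '95.*

[9] Leboeuf, J.-S., LeBlanc, F. and Marchand, M. (2022). Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781.

[10] Golea, M., Bartlett, P., Lee, W. S. and Mason, L. (1998). Generalization in decision trees and DNF: does size matter? *Advances in Neural Information Processing Systems 10.*

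[11] Mansour, Y. and McAllester, D. (2000). Generalization bounds for decision trees. *COLT 2000.*

[12] Lasota, A. and Yorke, J. A. (1973). On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.* 186, 481–488.

[13] Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* 17, 239–256.
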